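# Variational-Hemivariational Inequalities with Pointwise Star-Shaped Constraints: Existence of Hölder Continuous Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider elliptic and parabolic variational-hemivariational inequalities for maps $u\colon\Omega\subset\mathbb R^n\to\mathbb R^m$, $n\ge2$. The maps vanish on $\partial\Omega$ and take values in a compact set $S$ that is star-shaped with respect to a ball about the origin. The operator is the Laplacian plus a first order term of linear growth, which need not be potential or monotone. The admissible set has empty interior, so the classical theory of star-shaped constraints does not apply. For loads in $L^p$, with $p\ge2$ and $p>n/2$, we prove that both problems have a locally Hölder continuous solution. No smoothness of $S$ and no smallness condition are assumed. The main tool is an interior bound for the Dirichlet energy of an $H^2$ map that is stationary under domain variations, in terms of the $L^1$ norms of the map and of its Laplacian. Examples show that the ball cannot be replaced by a point and that, for $n\ge3$ and $m=n+1$, the exponent in our a priori estimate has the optimal order.

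**Keywords:** hemivariational inequality; star-shaped set; Clarke's tangent cone; penalty method; constraint map; stress-energy tensor

**MSC:** 47J20; 35J88; 35K87; 58E20

## 1. Introduction

The starting point of this paper is the work of Migórski and Long [1] on the following problem: find $u\in K$ such that

$$\langle Au-f,v-u\rangle+j^0(u;v-u)+\varphi(v)-\varphi(u)\ge0\quad\text{for all } v\in u+T_K(u).\tag{1}$$

Here $K$ is nonconvex and $T_K(u)$ is a Clarke tangent cone. In [1], in the original theory of Naniewicz [2,3], and in its evolutionary versions [4,5], the constraint set is star-shaped with respect to a ball *of a function space*. This excludes the most natural constraint of obstacle type,

$$u(x)\in S\quad\text{for a.e. }x\in\Omega.\tag{2}$$

Indeed, if $S\subset\mathbb R^m$ is bounded and $n\ge2$, the maps satisfying (2) contain no ball of $L^2$ or of $H^1_0$.

We show that, when the principal part of $A$ is the Laplacian, a ball *in $\mathbb R^m$* suffices. Let $S\subset\overline B_R$ be closed and star-shaped with respect to $\overline B_\varrho$. Then the stationary and the evolution problem with zero boundary values have solutions that are locally Hölder continuous, with exponent $c(\varrho/R)^2$. The set $S$ may have re-entrant corners, even dense ones.

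Constraints of the form (2) have been studied extensively for smooth $S$. Fuchs [6] proved everywhere regularity results for energy minimizers, and recent work on minimizers includes [7] and, for $C^{1,1}$ targets, [8]. Chen and Musina [9] studied the heat flow into smooth manifolds with boundary. Chassagneux, Nadtochiy and Richou [10] solved the probabilistic counterpart of the parabolic problem in $C^2$ weakly star-shaped domains.

These methods do not cover our situation. There is no energy to minimize, and rescaling does not flatten a corner. The penalty terms are bounded only as measures, and their direction depends discontinuously on $u$ in the limit. We therefore need uniform convergence of the approximations. The obstruction is a logarithmic spike around a set of codimension two, which can have height one although its energy and the mass of its Laplacian are small. We exclude such spikes by an estimate whose simplest case is

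$$\|\nabla u\|_{L^2(B_{1/2})}\le C\big(\|\Delta u\|_{L^1(B_1)}+\|u\|_{L^1(B_1)}\big)\quad\text{if }u\in H^2(B_1;\mathbb R^m),\ \ \partial_iu\cdot\Delta u=0\ \text{ for all } i.\tag{3}$$

For conformal maps in dimension two, (3) corresponds to the Michael–Simon inequality [11].

The proof draws on Allard's harmonic blow-up [12] and on the analysis of energy concentration by Lin [13] and by Naber and Valtorta [14]. The closest work is Lee's proof [15] of the Hölder continuity of Dir-stationary multivalued maps. The moment argument in Steps 3–5 of Lemma 4, with its harmonic centre of mass, vanishing variance and final cancellation, appears there. Related moments are used in [16]. The new ingredient here is a square function weighted by a negative power of the energy density. It removes all defect energy away from the concentration plane, requires no sign condition or equation for $\Delta u$, and tolerates an $L^2$ force. The last feature allows us to treat the parabolic problem in all dimensions.

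Section 2 collects preliminaries, and Section 3 states the existence theorems. Section 4 proves the general form of (3), and Section 5 derives a uniform Hölder estimate from it. The existence proofs are in Section 6, and examples are in Section 7.

## 2. Basic Material

Throughout, $n\ge2$, $\Omega\subset\mathbb R^n$ is open and bounded, and $V=H^1_0(\Omega;\mathbb R^m)$. The $H^{-1}$ norm is dual to $\|\nabla\cdot\|_{L^2}$. We use the elementary Caccioppoli inequality

$$\int\zeta^2|\nabla u|^2\le C\|\Delta u\|^2_{H^{-1}(B)}+C\int|\nabla\zeta|^2|u|^2,\qquad\zeta\in C_c^\infty(B;[0,1]).\tag{4}$$

**Clarke's calculus** (see [17]). We write $h^0(y;w)$ and $\partial h(y)$ for the generalized directional derivative and the generalized gradient of a locally Lipschitz function $h$. The mollifications $h_\varepsilon$ of $h$ on $\mathbb R^m$ satisfy

$$\limsup_{\varepsilon\to0,\ y'\to y}\nabla h_\varepsilon(y')\cdot w\le h^0(y;w).\tag{5}$$

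The tangent cone to a set $E$ with distance function $d_E$ is $T_E(u)=\{v\mid d_E^0(u;v)=0\}$. Equivalently, $v\in T_E(u)$ if for all $E\ni u_k\to u$ and $t_k\downarrow0$ there are $v_k\to v$ with $u_k+t_kv_k\in E$.

Let $S\subset\mathbb R^m$ be closed. A vector $\mathsf n$ is a proximal normal at $y\in S$ if $\mathsf n\cdot(y'-y)\le C|y'-y|^2$ for all $y'\in S$. Let $N(y)$ consist of the limits of unit proximal normals at points tending to $y$. Then $T_S(y)$ is the polar cone of $N(y)$.

**Capacity** (see Section 6.4 of [18]). Elements of $V$ are identified with their quasi-continuous representatives. A nonnegative $\lambda\in H^{-1}(\Omega)$ is a Radon measure that vanishes on sets of zero capacity, and $\int|v|\,d\lambda\le\|\lambda\|_{H^{-1}}\|\nabla v\|_{L^2}$.

**Star-shaped sets.** Our hypothesis on the constraint is the following.

$\underline{H(S)}$: $S\subset\overline B_R\subset\mathbb R^m$ is nonempty and closed, and $ty+(1-t)w\in S$ for all $y\in S$, $|w|\le\varrho$ and $t\in[0,1]$, where $\varrho>0$.

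The gauge of such a set is $\varrho^{-1}$-Lipschitz, so the radial retraction $\Pi\colon\mathbb R^m\to S$ is Lipschitz. We put $d=d_S$. The next result is Lemma 7.2 of [3], also stated as Lemma 2 of [1].

**Lemma 1.** *Under $H(S)$, we have $d^0(y;-y)\le-d(y)-\varrho$ for $y\notin S$. In particular, $y\cdot\nabla d(y)\ge\varrho+d(y)$ for a.e. $y\notin S$.*

We define

$$K=\{u\in V\mid u(x)\in S\text{ a.e.}\},\qquad\mathcal T(u)=\{w\in V\mid w(x)\in T_S(u(x))\text{ quasi-everywhere}\}.$$

The cone $\mathcal T(u)$ contains the Clarke cone of $K$ in the space $V$.

**Lemma 2.** *Under $H(S)$, if $u\in K$ is continuous in $\Omega$, then $T_K(u)\subset\mathcal T(u)$.*

**Proof.** Suppose $v\in T_K(u)\setminus\mathcal T(u)$. By countable subadditivity and inner regularity of capacity, there are $w\in\mathbb R^m$, $\eta>0$ and a compact set $E\subset\Omega$ of positive capacity such that, for $x\in E$,

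$$|v(x)-w|\le\eta\qquad\text{and}\qquad \mathsf n\cdot w\ge4\eta\ \text{ for some }\mathsf n\in N(u(x)).$$

We may assume $|E|=0$, after intersecting $E$ with a suitable hyperplane if necessary.

Divide $\mathbb R^m$ into closed cubes of side $\delta$. Use $2^m$ colours so that cubes of the same colour are at least $\delta$ apart. For one colour, the part $E'$ of $E$ mapped by $u$ into cubes of that colour has capacity at least $2^{-m}\operatorname{cap}E$. For each such cube $Q$ meeting $u(E)$, choose $y_Q\in S$ within $\delta$ of $Q$ that has a unit proximal normal $\mathsf n_Q$ with $\mathsf n_Q\cdot w\ge3\eta$.

The map equal to $y_Q-y$ on each $Q$ extends to a $C$-Lipschitz map $\Gamma$ on $\mathbb R^m$ with $|\Gamma|\le C\delta$. Take a cutoff $\zeta$ equal to one on $E$, and set $u'=\Pi(u+\zeta\Gamma(u))\in K$. On $E'$ this map takes only the values $y_Q$, and

$$\|\nabla(u'-u)\|_{L^2}\le C\|\nabla u\|_{L^2(\operatorname{supp}\zeta)}+C\delta\|\nabla\zeta\|_{L^2}.$$

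Choosing first $\zeta$ and then $\delta$, we obtain $K\ni u_k\to u$ and corresponding sets $E_k$. By the proximal inequality, there are $t_k\downarrow0$ such that $u_k(x)+t_kw'\notin S$ whenever $x\in E_k$ and $|w'-w|\le2\eta$. Hence $u_k+t_kv_k\in K$ forces $|v_k-v|\ge\eta$ quasi-everywhere on $E_k$. This is incompatible with $v_k\to v$ in $V$. □

## 3. Formulation of the Problem

For $u\in K$ and $v\in V$, put

$$\mathcal J(u,v)=\int_\Omega\big(j^0(u;v-u)+\varphi(v)-\varphi(u)\big)\,dx\in(-\infty,+\infty].$$

**Problem 1.** *Find $u\in K$ such that*
$$\langle Au-f,v-u\rangle+\mathcal J(u,v)\ge0\quad\text{for all }v\in u+\mathcal T(u).$$

**Problem 2.** *Find $u\in H^1(0,T;L^2)\cap L^\infty(0,T;V)$ with $u(0)=u_0$ such that, for a.e. $t$, we have $u(t)\in K$ and*
$$\langle u'(t)+Au(t)-f(t),v-u(t)\rangle+\mathcal J(u(t),v)\ge0\quad\text{for all }v\in u(t)+\mathcal T(u(t)).$$

We impose the following conditions.

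$\underline{H(A)}$: $Au=-\Delta u+b(x,u,\nabla u)$, where $b\colon\Omega\times S\times\mathbb R^{m\times n}\to\mathbb R^m$ is a Carathéodory function with $|b(x,y,P)|\le c_0(1+|P|)$.

$\underline{H(j)}$: $j\colon\mathbb R^m\to\mathbb R$ is locally Lipschitz.

$\underline{H(\varphi)}$: $\varphi\colon\mathbb R^m\to\mathbb R$ is convex.

$\underline{H(p)}$: $2\le p<\infty$ and $p>n/2$.

**Theorem 1.** *Assume $H(S)$, $H(A)$, $H(j)$, $H(\varphi)$ and $H(p)$. For every $f\in L^p(\Omega;\mathbb R^m)$, Problem 1 has a solution $u\in C^{0,\alpha}_{\rm loc}(\Omega;\mathbb R^m)$, where $\alpha=c(n,m,p)(\varrho/R)^2>0$.*

**Theorem 2.** *Under the same hypotheses, let $T>0$, $f\in L^\infty(0,T;L^p(\Omega;\mathbb R^m))$ and $u_0\in K$. Then Problem 2 has a solution $u\in C^{\alpha,\alpha/2}_{\rm loc}(\Omega\times(0,T);\mathbb R^m)$, with the same $\alpha$.*

**Remark 1.** By Lemma 2, these solutions satisfy the inequality for all $v\in u+T_K(u)$, as in (1). No relation between $A$ and $j$ is required. We do not assert uniqueness, or that every solution is continuous.

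## 4. An Energy Inequality for Stationary Maps

Let $u\in H^2$ and $F\in L^2$ be $\mathbb R^m$-valued maps on a ball, and let $0\le W\in L^1$. Put

$$e=|\nabla u|^2+2W,\qquad\Sigma_{ij}=e\,\delta_{ij}-2\,\partial_iu\cdot\partial_ju .$$

We call $(u,W,F)$ *stationary* if

$$\int\Sigma:D\xi=-2\int F\cdot(\xi\cdot\nabla u)\tag{6}$$

for all compactly supported Lipschitz fields $\xi$. This holds whenever $\partial_iW=(\Delta u+F)\cdot\partial_iu$ for all $i$. We write $\Sigma[v,w]$ for the bilinear form of $\Sigma$.

**Theorem 3.** *Let $(u,W,F)$ be stationary in $B_{8s}$, and suppose $\int_{B_r(x)}e\le Mr^{n-2}$ for all $B_r(x)\subset B_{8s}$. Then, with $C=C(n,m)$,*

$$\int_{B_{s/2}}|\nabla u|^2\le C\int_{B_{4s}}\big(\sqrt M\,|\Delta u|+s^2|F|^2\big)+Cs^{-n-2}\|u\|^2_{L^1(B_s)}.\tag{7}$$

*Moreover, (3) holds with $C=C(n,m)$.*

We first introduce the quantities used in the proof. For a constant $\beta>0$, let

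$$\Theta(x,r)=r^{-n}\int(r^2-|x'-x|^2)_+\,e\,dx'+\beta r,\qquad\mathsf F(x,r)=r^{4-n}\int_{B_r(x)}|F|^2 .$$

Taking $\xi=(r^2-|x'-x|^2)_+(x'-x)$ in (6) and using Young's inequality, we get

$$D(x,r):=r\partial_r\Theta+\mathsf F\ge\beta r+r^{-n}\int_{B_r(x)}\Big(3|(x'-x)\cdot\nabla u|^2+4(r^2-|x'-x|^2)W\Big)dx'.\tag{8}$$

Fix a radial mollifier $\omega$ supported in $B_{1/100}$, and write $\hat B(x,t)=B_{t/100}(x)$. Define

$$\theta(x,t)=t^2|\omega_t*\Delta u(x)|,\qquad q(x,r)=\int_0^r\theta(x,t)^2\,\frac{dt}{t^3},$$

and two nonnegative measures on pairs (centre, radius):

$$d\pi=\theta^2\,\frac{dx\,dt}{t^3},\qquad d\sigma=\Theta^{-5/4}D\,q\,\frac{dx\,dr}{r}.$$

**Lemma 3.** *The following estimates hold.*

*(a) $\theta(x,t)\le C\,\Theta(x,t)^{1/2}$ and $\theta(x,t)\le Ct^{2-n}\int_{\hat B(x,t)}|\Delta u|$.*

*(b) If $\hat B(x,t)\subset E$ for all $(x,t)\in\mathcal A$, then $\pi(\mathcal A)\le C\int_E|\nabla u|^2$.*

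*(c) $\|\Delta u\|^2_{H^{-1}(B_s(x))}\le C\int_{B_{2s}(x)}q(\cdot,s)$.*

**Proof.** Part (a) is immediate. Part (b) is Plancherel's theorem applied to $1_E\nabla u$. For (c), write a test function as

$$\psi=\omega_r*\omega_r*\psi-2\int_0^r\omega_t*\partial_t\omega_t*\psi\,dt,\qquad s/2<r<s.$$

Since $\nabla\hat\omega(0)=0$, Plancherel's theorem gives $\int_0^\infty\|\partial_t\omega_t*\psi\|_{L^2}^2\,dt/t\le C\|\nabla\psi\|_{L^2}^2$. Pair the identity with $\Delta u$, apply the Cauchy–Schwarz and Poincaré inequalities, and average over $r$. □

The next lemma treats the scales at which a logarithmic spike could occur.

**Lemma 4.** *For every $\eta>0$ there is $\delta=\delta(n,m,\eta)\in(0,10^{-3})$ with the following property. Let $(u,W,F)$ be stationary in $B_{2t/\delta}(x)$, let $\beta>0$, and assume that*

*(i) $t^{4-n}\int_{B_{2t/\delta}(x)}|F|^2\le\delta^{n+1}\theta(x,t)^2$;*

*(ii) $\theta(x,t)^2\le\delta\,\Theta(x,t)$;*

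*(iii) $\Theta(a,\delta t)\ge(1-\delta)\,\Theta(a,t/\delta)$ for some $a\in\hat B(x,t)$.*

*Then*

$$\Theta(x,t)^{-1/4}\theta(x,t)^2\le\eta\,t^{1-n}\int_{B_{100t}(x)\times(0,100t)}r\,d\sigma(x',r).\tag{9}$$

**Proof.** Suppose that (9) fails for a fixed $\eta$ along a sequence with $\delta\to0$. We omit the sequence index and pass to subsequences freely. Constants may depend on $\eta$.

By translation and scaling, we may assume $a=0$, $t=1$, and $\theta(\bar x,1)=1$ at the point $\bar x\in B_{1/100}$ where (9) fails. Put $\Lambda=\Theta(0,1/\delta)$. By (i), $F\to0$ in $L^2_{\rm loc}$ and $\int_\delta^{1/\delta}\mathsf F(0,r)\,dr/r\to0$. Hence (iii) and (8) give

$$\int_\delta^{1/\delta}D(0,r)\frac{dr}r\le\delta\Lambda+o(1),\qquad|\Theta(0,r)-\Lambda|\le\delta\Lambda+o(1)\quad\text{for }\delta\le r\le1/\delta.\tag{10}$$

Since $c\,\Theta(0,\frac12)\le\Theta(\bar x,1)\le C\,\Theta(0,2)$, condition (ii) implies $\Lambda\to\infty$. The failure of (9) then gives

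$$\int_{B_{99}\times(0,100)}r\,d\sigma\le C\Lambda^{-1/4}.\tag{11}$$

Fix $r\le50$. For $x\in B_{99}$ and $r\le r'\le100$, (8) gives $\Theta(x,r')\le\Theta(x,100)+o(1)\le C\Lambda$. Set

$$P(x,r)=\int_{B_r(x)}\big(|(x'-x)\cdot\nabla u|^2+r^2W\big)\,dx'.$$

Restricting (11) to radii in $(r,2r)$, we find that, far enough along the sequence,

$$\int_{B_{99}}P(x,r)\,q(x,r)\,dx\le C\Lambda r^{n-1},\tag{12}$$

with $C$ independent of $r$.

**Step 1. The energy concentrates on a plane.** By (8) and (10), $\beta/\Lambda\to0$, and both $W/\Lambda$ and $|x\cdot\nabla u|^2/\Lambda$ tend to zero in $L^1_{\rm loc}$. Let $\Lambda^{-1}\partial_iu\cdot\partial_ju\to H_{ij}$ as measures, and put $\nu=\operatorname{tr}H$. Then

$$\operatorname{div}(\nu I-2H)=0,\qquad r^{-n}\int(r^2-|x|^2)_+\,d\nu=1\quad\text{for all }r>0.\tag{13}$$

Let $L$ be the kernel of the nonnegative matrix $H(B_{20})$. By (13), $\nu$ is invariant in $B_{20}$ under translations along $L$. Since $\nu(B_r)\ge r^{n-2}$ and $\nu$ is locally finite, $\dim L\le n-2$. Also,

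$$P(x,40)\ge\big(c\operatorname{dist}(x,L)^2-o(1)\big)\Lambda\quad\text{uniformly for }x\in B_{20}.\tag{14}$$

By (12), (14) and Lemma 3(c), $\Delta u$ is bounded in $H^{-1}_{\rm loc}(B_{20}\setminus L)$.

After subtracting means, $\Lambda^{-1/2}u$ converges weakly in $H^1(B_{20})$. The limit is harmonic off $L$, hence in $B_{20}$, because $L$ has zero capacity. Its radial derivative vanishes, so it is constant. Now (4) and Lemma 3(c) yield

$$\nu(B_s(x))\le C\liminf\Lambda^{-1}\int_{B_{2s}(x)}q(\cdot,s)\quad\text{whenever }B_{2s}(x)\subset B_{20}.\tag{15}$$

By (12), (14) and (15), $\nu$ is carried by $L$ in $B_{20}$. Translation invariance and (13) then show that $\dim L=n-2$ and $\nu=c_n\mathcal H^{n-2}|_L$ there.

Write $x=(z,y)\in L\times L^\perp$; for $n=2$ the variable $z$ is absent. Testing (13) with $\psi(x)Qy$, for arbitrary $2\times2$ matrices $Q$, shows that $H$ equals $\nu/2$ times the projection onto $L^\perp$.

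Next, let $B_{4s}(x_0)\subset B_{20}\setminus L$. Uniformly for $x\in B_{2s}(x_0)$, we have $\Theta(x,s)=o(\Lambda)$ and $\Theta(x,40)\ge c\Lambda$. Therefore

$$\Lambda^{1/4}\int_s^{40}\Theta^{-5/4}D\,\frac{dr}r\ge4\Lambda^{1/4}\big(\Theta(x,s)^{-1/4}-\Theta(x,40)^{-1/4}\big)\to\infty .$$

By (11), $\int_{B_{2s}(x_0)}q(\cdot,s)\to0$. Thus

$$\Delta u\to0\quad\text{in }H^{-1}_{\rm loc}(B_{20}\setminus L).\tag{16}$$

**Step 2. The limit away from the plane.** Take $n-1$ small fixed balls centred at affinely independent points of $L\cap B_{1/2}$. By (12) and (15), each contains a point $x_i$ with $P(x_i,40)\le C$. By (14), these points approach $L$. After rigid motions tending to the identity, they lie on $L$. These motions preserve the conclusions of Step 1, and they preserve (12) with $B_{98}$ in place of $B_{99}$. Taking differences of the functions $(x-x_i)\cdot\nabla u$, we obtain

$$\int_{B_{20}}\big(|\nabla_zu|^2+|y\cdot\nabla_yu|^2+W\big)\le C.\tag{17}$$

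Let a bar denote the average over rotations about $L$, and put $w=u-\bar u$. Let $\zeta$ be a rotation invariant cutoff supported in $B_{20}\setminus L$. By (17), $\zeta\nabla\bar u$ and $\nabla\zeta\cdot\nabla w$ are bounded in $L^2$. The Poincaré inequality on circles gives $\|\zeta w\|_{L^2}\le C\|\zeta\nabla w\|_{L^2}$. Using (16), we get

$$\|\zeta\nabla w\|_{L^2}^2=-\langle\Delta w,\zeta^2w\rangle-2\int\zeta w\cdot(\nabla\zeta\cdot\nabla w)\le C\|\zeta\nabla w\|_{L^2}.$$

Hence, after subtracting constants, $u$ converges weakly in $H^1_{\rm loc}(B_{20}\setminus L)$ to a harmonic map $u_*$. The convergence is strong, by (16) and (4) applied to $u-u_*$.

Let $Z=\{|z|<8,\ |y|<8\}$. Hardy's inequality $\|v\|_{L^2}\le\|y\cdot\nabla_yv\|_{L^2}$, applied to $u$ times a product cutoff, shows that $u$ is bounded in $L^2(Z)$. So $u\rightharpoonup u_*$ in $L^2(Z)$.

Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,\frac12]$, $\chi'<0$ on $[1,2]$, and $\chi=0$ on $[3,\infty)$. Put $\chi_\varepsilon=\chi(|y|/\varepsilon)$. For $\psi\in C_c^\infty(Z)$, the function $\psi-\bar\psi$ vanishes on $L$, so $\Delta(\chi_\varepsilon(\psi-\bar\psi))$ is bounded in $L^2$. Therefore

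$$\int(u_*-\bar u_*)\Delta\psi=\int(u_*-\bar u_*)\Delta\big(\chi_\varepsilon(\psi-\bar\psi)\big)\to0\quad\text{as }\varepsilon\to0.$$

Thus $u_*-\bar u_*$ is harmonic in $Z$. In particular, the angular component of $\nabla u_*$ is locally bounded in $Z$.

**Step 3. The second moment.** The trace of $\Sigma$ over $L^\perp$ equals $2|\nabla_zu|^2+4W\ge0$. Let $\psi=\phi(z)\chi_\varepsilon$ with $\phi\ge0$, and let $\tilde y=y-y_0$ with $y_0\in L^\perp$. Taking $\xi=\psi|\tilde y|^2\tilde y$ in (6) gives

$$2\int\psi|\tilde y|^2e\le4\int\psi|\tilde y\cdot\nabla u|^2+\int|\tilde y|^2\big|\Sigma[\tilde y,\nabla\psi]\big|+2\int\psi|\tilde y|^2|F||\tilde y\cdot\nabla u|.\tag{18}$$

Here $\Sigma[\tilde y,\nabla_z\psi]=-2(\tilde y\cdot\nabla u)\cdot(\nabla_z\psi\cdot\nabla u)$, and $\nabla_y\psi$ vanishes near $L$. With $y_0=0$ and $\varepsilon=1$, Step 2 shows that $|y|^2e$ is bounded in $L^1_{\rm loc}(Z)$. Hence, as measures,

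$$|y|^2e\to\mathfrak m,\qquad|\nabla_zu|^2+2W\to\tau,\qquad\Lambda^{-1/2}y\,e\to h\nu .$$

By the Cauchy–Schwarz inequality, the last limit has the stated form with $h\colon L\cap Z\to\mathbb R^2$, and $|h|^2\nu\le\mathfrak m$. We claim that

$$\mathfrak m=|h|^2\nu\quad\text{on }L\cap B_4.\tag{19}$$

Cover $L\cap B_4$ by small balls $B_s(z_i)$ centred on it, whose doubles have bounded overlap. By (15), $\int_{B_{2s}(z_i)}q(\cdot,4s)\ge c\Lambda s^{n-2}$. By (12), there are points $x_i\in B_{2s}(z_i)$ with $\sum_iP(x_i,4s)\le Cs$. Let $y_i$ be their normal components. Then (17) gives

$$\sum_i\int_{B_{2s}(z_i)}|(y-y_i)\cdot\nabla_yu|^2\le Cs.\tag{20}$$

Since $H$ is positive definite on $L^\perp$, (17) and (20) imply $y_i=O(\Lambda^{-1/2})$ for fixed $s$. Let $\Lambda^{1/2}y_i\to a_i$. Then

$$|y-y_i|^2e\to(\mathfrak m-|h|^2\nu)+|h-a_i|^2\nu .$$

Apply (18) with $y_0=y_i$, where $0\le\phi\le1$, $\phi=1$ for $|z-z_i|\le s$, and $\phi=0$ for $|z-z_i|\ge3s/2$. The upper limit of the last two terms of (18) is at most

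$$C_s\varepsilon^2+C\mathfrak m(\{|z|\le5,\ 0<|y|\le3\varepsilon\}),$$

which tends to zero with $\varepsilon$. Summing over $i$ and using (20), we get $(\mathfrak m-|h|^2\nu)(L\cap B_4)\le Cs$. Letting $s\to0$ proves (19).

**Step 4. The first moment.** Let $i$ denote a direction in $L$ and $l$ a direction in $L^\perp$, with unit vectors $\mathbf e_i$ and $\mathbf e_l$. Take $\xi=y_l\psi\,\mathbf e_i$ in (6), with $\psi\in C_c^\infty(Z)$. Since $|y||\nabla u|$ and $\nabla_zu$ are locally bounded in $L^2$, we obtain

$$2\Lambda^{-1/2}\int\psi\,\partial_iu\cdot\partial_lu\to\int h_l\,\partial_i\psi\,d\nu.\tag{21}$$

Next take $\xi=\phi(z)\chi_1\mathbf e_l$ and divide by $\Lambda^{1/2}$. By (21), Step 2 and $F\to0$, we find $\int h_l\Delta\phi\,d\nu=0$. So $h$ is harmonic.

For $\psi\ge0$, expand

$$0\le\sum_i\int\psi\,\Big|\partial_iu+\Lambda^{-1/2}\sum_l\partial_ih_l\,\partial_lu\Big|^2 .$$

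By (21), the mixed terms tend to $-\int\psi|\nabla h|^2d\nu$. By the form of $H$, the terms quadratic in $h$ tend to $\frac12\int\psi|\nabla h|^2d\nu$. Hence

$$\tau\ge\tfrac12|\nabla h|^2\nu.\tag{22}$$

**Step 5. Removal of the singularity.** Let $\phi(z)\ge0$ be supported in $\{|z|<4\}$, and take $\xi=\chi_\varepsilon(2\phi y-|y|^2\nabla\phi)$. The right side of (6) tends to zero, and

$$\Sigma:D\xi=\chi_\varepsilon\Big(4\phi(|\nabla_zu|^2+2W)-|y|^2e\,\Delta\phi+2|y|^2\sum_{i,k}\partial_{ik}\phi\ \partial_iu\cdot\partial_ku\Big)+\Sigma\big[2\phi y-|y|^2\nabla\phi,\nabla\chi_\varepsilon\big].$$

Pass to the limit along the sequence, and then let $\varepsilon\to0$. By (19) and (22), the integral of the first term has limit at least

$$\int\big(2\phi|\nabla h|^2-|h|^2\Delta\phi\big)\,d\nu=0.$$

Let $\partial_r$ denote differentiation in the direction $y/|y|$. The second term contributes

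$$2\int\phi\,|y||\nabla\chi_\varepsilon|\,|\partial_ru_*|^2+o(1).$$

Indeed, the angular energy is $O(\varepsilon^2)$ by Step 2. The remaining errors tend to zero by (17) and because $\tau(\{|z|\le4,\ 0<|y|\le3\varepsilon\})\to0$. It follows that

$$\int_{\{|z|<3,\ \varepsilon<|y|<2\varepsilon\}}|\nabla u_*|^2\to0\quad\text{as }\varepsilon\to0.$$

For $\psi\in C_c^\infty(B_2)$, harmonicity off $L$ gives

$$\int(1-\chi_\varepsilon)\,u_*\Delta\psi=\int(u_*\nabla\psi-\psi\nabla u_*)\cdot\nabla\chi_\varepsilon .$$

The right side tends to zero, since $\|\nabla\chi_\varepsilon\|_{L^2(B_2)}\le C$. So $u_*$ is harmonic in $B_2$. Weak convergence in $L^2$ now gives $\theta(\bar x,1)\to0$, a contradiction. □

**Proof of Theorem 3.** By scaling, let $s=1/4$ and $M=1$. Take $\beta=1$, and set

$$\mathcal U=\{(x,t)\mid0<t<1-|x|\},\qquad\mathcal P=\int_{\mathcal U}\Theta^{-1/4}\,d\pi .$$

On $\mathcal U$ we have $t\le\Theta\le2$. Since $\Delta u\in L^2$, $\mathcal P$ is finite. Norms of $\Delta u$ and $F$ below are taken on $B_1$.

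**Step 1. The mass of $\sigma$.** By Tonelli's theorem and the definition of $D$,

$$\sigma(\mathcal U)\le4\mathcal P+\int_{\mathcal U}r^{-1/4}\,\mathsf F\,\frac q\Theta\,\frac{dx\,dr}r .$$

Let $B$ be a ball of radius $r/4$. By Lemma 3(b), $\int_Bq(\cdot,r)\le Cr^{n-2}\Theta(x,r)$ for every $x\in B$ with $(x,r)\in\mathcal U$. So the integral of $q/\Theta$ over such $x$ in any ball of radius $r$ is at most $Cr^{n-2}$. Inserting the definition of $\mathsf F$, we obtain

$$\sigma(\mathcal U)\le4\mathcal P+C\|F\|_{L^2}^2 .$$

Call $(x,t)\in\mathcal U$ *regular* if $t<\delta(1-|x|)/4$ and (i)–(iii) hold. Integrating (9) against $t^{-3}dx\,dt$ shows that regular pairs contribute at most $C\eta\,\sigma(\mathcal U)$ to $\mathcal P$. Fix $\eta$, and with it $\delta$, so that this contribution is at most $\frac12\mathcal P+C\|F\|_{L^2}^2$.

**Step 2. The other pairs.** Pairs with $t<\delta(1-|x|)/4$ that violate (i) contribute at most $C\|F\|^2_{L^2}$ to $\mathcal P$, by Fubini's theorem and $\Theta\ge t$. We sort the remaining pairs into levels $\gamma^2<\Theta\le4\gamma^2$, where $\gamma=1,\frac12,\frac14,\dots$. We claim that those of level $\gamma$ have $\pi$-measure at most

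$$C\gamma\|\Delta u\|_{L^1}+C\gamma^2\|F\|_{L^2}^2.\tag{23}$$

For a family $\mathcal A$ of pairs of level $\gamma$, let $I(a)$ be the set of $t$ such that $a\in\hat B(x,t)$ for some $(x,t)\in\mathcal A$. Multiplying the two bounds of Lemma 3(a) gives

$$\pi(\mathcal A)\le C\gamma\|\Delta u\|_{L^1}\,\sup_a\int_{I(a)}\frac{dt}t.\tag{24}$$

*Pairs with $t\ge\delta(1-|x|)/4$.* Every $t\in I(a)$ is comparable to $1-|a|$, so (24) suffices. We exclude these pairs from now on.

*Pairs violating (ii).* They satisfy $\int_{\hat B(x,t)}|\Delta u|\ge c\gamma t^{n-2}$. By Vitali's lemma, we can choose disjoint balls $\hat B(x_i,t_i)$ of this family whose fivefold enlargements cover all its balls. By Lemma 3(b), the family has $\pi$-measure at most $C\gamma^2\sum_i t_i^{n-2}\le C\gamma\|\Delta u\|_{L^1}$.

*Pairs violating (iii).* Call a ball $B_r(a)\subset B_1$ *heavy* if $r\le4\gamma^2/\delta$ and $\mathsf F(a,r)>r$. Consider first the pairs for which some $a\in\hat B(x,t)$ is the centre of a heavy ball of radius at least $\delta t$. By Vitali's lemma, their balls $\hat B(x,t)$ lie in $B_1\cap\bigcup_iB_{6r_i/\delta}(a_i)$, where the $B_{r_i}(a_i)$ are disjoint and heavy. Their $\pi$-measure is therefore at most

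$$C\sum_ir_i^{n-2}\le C\sum_ir_i\int_{B_{r_i}(a_i)}|F|^2\le C\gamma^2\|F\|_{L^2}^2 .$$

For the other pairs violating (iii), suppose $t_1<\dots<t_N$ lie in $I(a)$, with $N\ge2$ and $t_{i+1}\ge t_i/\delta^2$. Since $t_N\le4\gamma^2$, we have $\mathsf F(a,r)\le r$ on $[\delta t_1,t_N/\delta]$. By (8), $\Theta(a,\cdot)$ is nondecreasing there. The failure of (iii) gives

$$c\gamma^2\le\Theta(a,t_1/\delta)\le(1-\delta)^{N-2}\,\Theta(a,t_N/2)\le C(1-\delta)^{N-2}\gamma^2 .$$

Thus $N\le C$, and (24) applies. This proves (23).

**Step 3. Conclusion.** Multiply (23) by $\gamma^{-1/2}$, sum over the levels, and absorb $\frac12\mathcal P$. With Lemma 3(c), we get

$$\|\Delta u\|^2_{H^{-1}(B_{1/4})}\le C\mathcal P\le C\big(\|\Delta u\|_{L^1}+\|F\|_{L^2}^2\big).$$

Splitting $u$ on $B_{1/4}$ into an $H^1_0$ part and a harmonic part gives (7).

For (3), take $W=0$ and $F=0$. If $B_{32s}(x)\subset B_1$, then (8) with $\beta\to0$ allows the choice $M=Cs^{2-n}\int_{B_{32s}(x)}|\nabla u|^2$ in (7). Let $E$ be the supremum of $r^{n+2}\int_{B_r(x)}|\nabla u|^2$ over all balls with $B_{2r}(x)\subset B_1$. Cover such a ball $B_r(x)$ by boundedly many balls of radius $s/2$, where $s=r/64$. Then (7) gives

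$$E\le CE^{1/2}\|\Delta u\|_{L^1}+C\|u\|_{L^1}^2,$$

and (3) follows. □

## 5. Hölder Estimate for the Penalized Problem

Write $Q_r=B_r\times(-r^2,r^2)$. We consider potentials with the following property, where $0<\kappa\le1$.

$\underline{H(W)}$: $0\le W\in C^1(\mathbb R^m)$, the gradient $\nabla W$ has at most linear growth, and there is a monotone Lipschitz map $X\colon\mathbb R^m\to\mathbb R^m$ with $|X|\le1$ and $X\cdot\nabla W\ge\kappa|\nabla W|$.

**Theorem 4.** *Assume $H(W)$ and $H(p)$. Let $u\in H^1_tL^2_x\cap L^2_tH^2_x$ solve*

$$u_t-\Delta u+\nabla W(u)=g\quad\text{in }Q_4,\qquad|g|\le g_0+N|\nabla u|.$$

*Put $e=|\nabla u|^2+2W(u)$, and suppose $\|g_0(t)\|_{L^p(B_4)}+\int_{B_4}e(t)\le N$ for a.e. $t$. Then*

$$[u]_{C^{\alpha,\alpha/2}(Q_1)}\le C(n,m,p,\kappa,N),\qquad\alpha=c(n,m,p)\,\kappa^2 .$$

The estimate depends on $W$ only through $\kappa$.

**Proof. Step 1. Monotonicity.** We use Struwe's formula [19]. For a.e. $t$, the triple $(u,W(u),F)$ with $F=g-u_t$ is stationary. Also,

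$$e_t=2\operatorname{div}(u_t\cdot\nabla u)+2F\cdot u_t.$$

For $\mathbf x=(x_0,t_0)$, let $G$ be the backward heat kernel with pole $\mathbf x$. For $\zeta\in C_c^\infty(Q_4;[0,1])$, put

$$\Phi(\mathbf x,r)=r^2\int_{\{t=t_0-r^2\}}\zeta^2e\,G\,dx,\qquad Y=u_t-\frac{(x-x_0)\cdot\nabla u}{2(t_0-t)} .$$

The identity for $e_t$, together with (6) for $\xi=\zeta^2\nabla G$, gives

$$r\partial_r\Phi=4\int\zeta^2G\big(r^4Y\cdot(Y-g)+r^2W\big)+4r^4\int\zeta\big(2GY\cdot(\nabla\zeta\cdot\nabla u)-e\,(\nabla\zeta\cdot\nabla G+G\zeta_t)\big).\tag{25}$$

Let $\gamma=\min\{\frac12,2-\frac np\}$. By Hölder's inequality, $r^4\int\zeta^2|g|^2G\le Cr^{2\gamma}+Cr^2\Phi$ for $r\le1$.

First take $\zeta=1$ on $Q_3$ and $\mathbf x\in Q_{5/2}$. Then (25) and Young's inequality give $r\partial_r\Phi\ge-Cr^{2\gamma}-Cr^2\Phi$. So $\Phi\le C$, and

$$\int_{B_s(x)}e(t)\le Cs^{n-2}\quad\text{for }(x,t)\in Q_2,\ s\le1.\tag{26}$$

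From now on, fix $\zeta$ supported in $Q_2$ and equal to one on $Q_{3/2}$. After Young's inequality, (26) bounds all error terms in (25) by $Cr^{2\gamma}$, for every $\mathbf x\in\mathbb R^{n+1}$. Hence, for small $r$, the function $\Psi=\Phi+r^\gamma$ satisfies

$$r\partial_r\Psi\ge\int\zeta^2G\big(r^4|Y|^2+r^2W\big).\tag{27}$$

Put $\overline\Psi(r)=\sup_{\mathbf x}\Psi(\mathbf x,r)$. Then

$$\int_{B_s(x)}\zeta^2e(t)\le C_n\overline\Psi(r)\,s^{n-2}\quad\text{for all }x,t\text{ and }s\le r.\tag{28}$$

**Step 2. Decay.** We claim that there are $c_1(n,m,p)>0$ and $r_1(n,m,p,\kappa,N)>0$ such that

$$\overline\Psi(r)\le(1-c_1\kappa^2)\,\overline\Psi(2r)\quad\text{for }r\le r_1.\tag{29}$$

Otherwise there are solutions with parameters $\kappa_k,N_k$, points $\mathbf x_k=(x_k,t_k)$, and radii $r_k$ with

$$\Psi(\mathbf x_k,r_k)>(1-\kappa_k^2/k)\,\overline\Psi(2r_k).\tag{30}$$

The radii may be taken as small as we wish in terms of $k$, $\kappa_k$ and $N_k$.

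By (30), $\Phi(\mathbf x_k,r_k)\ge cr_k^\gamma$. This forces $\zeta(\mathbf x_k)\ge r_k^{1/2}$, since otherwise (26) would give $\Phi(\mathbf x_k,r_k)\le C(N_k)r_k$. Define

$$u_k(x,t)=\zeta(\mathbf x_k)\,\overline\Psi(2r_k)^{-1/2}\,u(x_k+r_kx,\,t_k+r_k^2t)-c_k$$

on $B_{R_k}\times(-4,-1)$, where $R_k=r_k^{-1/4}$. The constant $c_k$ makes the mean over $B_1\times(-4,-1)$ zero. On the corresponding original cylinder, $\frac12\le\zeta/\zeta(\mathbf x_k)\le2$.

The maps $u_k$ solve equations of the same form, with potentials $W_k$ satisfying $H(W)$ with constant $\kappa_k$ and maps $X_k$. From (27), (28), (30) and $\overline\Psi(2r_k)\ge r_k^\gamma$, we obtain

$$\int_{B_s(x)}e_k(t)\le C_ns^{n-2}\ \ (s\le1),\qquad\iint\big(|Y_k|^2+W_k(u_k)+|g_k|^2\big)G=o(\kappa_k^2).\tag{31}$$

Write the equation as

$$G\,\nabla W_k(u_k)=\operatorname{div}(G\nabla u_k)+G(g_k-Y_k).$$

Test it with $\psi X_k(u_k)$, where $\psi$ is a cutoff supported in $B_{R_k-2}$, equal to one on $B_{R_k/2}$, with $|\nabla\psi|\le1$. Since $X_k$ is monotone, $\nabla u_k:\nabla X_k(u_k)\ge0$. Therefore

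$$\kappa_k\iint\psi G\,|\nabla W_k(u_k)|\le\iint G\big(|\nabla\psi||\nabla u_k|+|g_k|+|Y_k|\big)=o(\kappa_k).$$

Thus $\nabla W_k(u_k)\to0$ in $L^1$ on bounded sets. All further convergences are also on bounded sets.

By (31), $u_k$ is bounded in $H^1$ in space-time, so a subsequence converges in $L^2$ to some $u_*$. For a.e. $t$, we have $\operatorname{div}(G\nabla u_*)=0$ and $\int_{B_r}|\nabla u_*|^2\le Cr^n$ for $r\ge1$. Testing with cutoffs of $u_*$ gives $\nabla u_*=0$. Since $Y_k\to0$, also $\partial_tu_*=0$. Hence $u_*=0$.

The force $F_k=g_k-\partial_tu_k$ is bounded in $L^2$, so $\Delta u_k=\nabla W_k(u_k)-F_k$ is bounded in $L^1$. The interior estimate

$$\|\nabla v\|_{L^1(B_s)}\le Cs\|\Delta v\|_{L^1(B_{2s})}+Cs^{-1}\|v\|_{L^1(B_{2s})},$$

summed over small balls, shows that $\nabla u_k\to0$ in $L^1$. Consequently $\partial_tu_k\to0$ and $\Delta u_k\to0$ in $L^1$.

Now apply (7) on time slices, sum over a cover of $B_r$ by balls of radius $s/2$, and integrate in time. We obtain

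$$\limsup_k\int_{-4}^{-1}\!\int_{B_r}|\nabla u_k|^2\le C_rs^2\quad\text{for every small }s.$$

So $e_k\to0$ in $L^1$. The Gaussian tails are controlled by (28). Hence there are $r_k'\in(r_k,\frac32r_k)$ with $\Phi(\mathbf x_k,r'_k)=o(\overline\Psi(2r_k))$, and

$$\Psi(\mathbf x_k,r_k)\le\Psi(\mathbf x_k,r_k')\le\big((3/4)^\gamma+o(1)\big)\overline\Psi(2r_k).$$

This contradicts (30) and proves (29).

**Step 3. Conclusion.** Iterating (29) gives $\overline\Psi(r)\le Cr^{2\alpha}$ with $\alpha=c_1\kappa^2/2$. Let $(x,t)\in Q_1$ and let $r$ be small. By (28), and by (27) with pole $(x,t+2r^2)$,

$$\iint_{(x,t)+Q_r}\big(|\nabla u|^2+r^2|u_t|^2\big)\le Cr^{n+2\alpha}.$$

The Poincaré inequality and Campanato's criterion complete the proof. □

## 6. Proof of Theorems 1 and 2

**Step 1. Penalization.** Extend $b$ to all $y\in\mathbb R^m$ by $b(x,\Pi y,P)$. Let $J$ be a globally Lipschitz function equal to $j+\varphi$ near $S$. Let $J_\varepsilon$ and $d_\varepsilon$ be the mollifications of $J$ and $d$ of radius $\varepsilon$. Put

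$$W_\varepsilon=\frac1{2\varepsilon}(d_\varepsilon-2\varepsilon)_+^2,\qquad\lambda_\varepsilon=\frac1\varepsilon(d_\varepsilon-2\varepsilon)_+,\qquad X(y)=\frac y{\max\{R,|y|\}} .$$

Then $\nabla W_\varepsilon=\lambda_\varepsilon\nabla d_\varepsilon$, $W_\varepsilon=0$ on $S$, and $X$ is monotone and Lipschitz. Where $\lambda_\varepsilon>0$, we have $d>\varepsilon$. There Lemma 1 gives $y\cdot\nabla d_\varepsilon\ge\varrho+d_\varepsilon-\varepsilon$, while $|y|\le R+3(d_\varepsilon-\varepsilon)$. With $\kappa=\varrho/(3R)$, it follows that

$$X\cdot\nabla W_\varepsilon\ge\kappa\lambda_\varepsilon\ge\kappa|\nabla W_\varepsilon|,\qquad y\cdot\nabla W_\varepsilon\ge2W_\varepsilon,\qquad|y|^2\le C+C\varepsilon W_\varepsilon.\tag{32}$$

Set $A_\varepsilon u=Au+\nabla J_\varepsilon(u)+\nabla W_\varepsilon(u)$. The lower order part is bounded and continuous from $V$ to $L^2$, so $A_\varepsilon$ is pseudomonotone. By (32), for small $\varepsilon$,

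$$\langle A_\varepsilon u,u\rangle\ge\tfrac12\|\nabla u\|^2_{L^2}+\int_\Omega W_\varepsilon(u)-C .$$

A bounded coercive pseudomonotone operator on a reflexive space is surjective [20]. So $A_\varepsilon u_\varepsilon=f$ has a solution, and its energy is bounded uniformly in $\varepsilon$.

For Theorem 2, we solve $u_\varepsilon'+A_\varepsilon u_\varepsilon=f$ with $u_\varepsilon(0)=u_0$ by the Leray–Schauder principle in $L^2(0,T;V)$. The solution operator of the heat equation is compact from $L^2(0,T;L^2)$ into this space. The nonlinear terms have linear growth, so Gronwall's inequality gives the required bound. Testing with $u_\varepsilon'$ and using $W_\varepsilon(u_0)=0$, we then get

$$\sup_t\int_\Omega\big(|\nabla u_\varepsilon|^2+2W_\varepsilon(u_\varepsilon)\big)+\int_0^T\!\!\int_\Omega|u'_\varepsilon|^2\le C,\tag{33}$$

uniformly in $\varepsilon$. From now on we regard the stationary solutions as independent of time and treat both cases together.

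**Step 2. Compactness.** By (32), (33) and Theorem 4, applied in rescaled interior cylinders, $u_\varepsilon$ is locally bounded in $C^{\alpha,\alpha/2}$. A subsequence converges to some $u$ locally uniformly, and weakly in the spaces given by (33). The limit has the asserted regularity and takes values in $S$. In the evolution case it also satisfies the initial condition.

Let $F_\varepsilon=f-b(\cdot,u_\varepsilon,\nabla u_\varepsilon)-\nabla J_\varepsilon(u_\varepsilon)-u_\varepsilon'$, which is bounded in $L^2$. Testing the equation with $\psi X(u_\varepsilon)$, where $0\le\psi\in C_c^\infty(\Omega)$, gives

$$\kappa\int_\Omega\psi\,\lambda_\varepsilon(u_\varepsilon)\le\int_\Omega\big(|\nabla u_\varepsilon||\nabla\psi|+|F_\varepsilon|\psi\big).$$

Thus $\lambda_\varepsilon(u_\varepsilon)$ and $\nabla W_\varepsilon(u_\varepsilon)$ are bounded in $L^2(0,T;H^{-1})$ and in $L^1_{\rm loc}$. Denote their weak limits by $\lambda\ge0$ and $\mu$.

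Testing with a cutoff times $u_\varepsilon-u$ and using uniform convergence, we see that $\nabla u_\varepsilon\to\nabla u$ in $L^2_{\rm loc}$. Therefore

$$u'+Au+\xi+\mu=f,\tag{34}$$

where $\xi$ is the weak-$*$ limit of $\nabla J_\varepsilon(u_\varepsilon)$ in $L^\infty$.

**Step 3. Identification of the multipliers.** By (5) and Fatou's lemma, almost everywhere and for all $w\in\mathbb R^m$,

$$\xi\cdot w\le J^0(u;w)\le j^0(u;w)+\varphi(u+w)-\varphi(u).\tag{35}$$

Fix $w\in\mathbb Q^m$, and let $h$ be a continuous majorant of the upper semicontinuous function $d^0(u;w)$. By (5) and locally uniform convergence, $\nabla d_\varepsilon(u_\varepsilon)\cdot w\le h+o(1)$ locally uniformly. Hence $\mu\cdot w\le h\lambda$. Letting $h$ decrease to $d^0(u;w)$, we get

$$\mu\cdot w\le d^0(u;w)\,\lambda\quad\text{as measures}.$$

Using a countable dense family of spatial test functions, we obtain the same inequality on almost every time slice. For such $t$, we have $\mu(t)=\mathsf n\,\lambda(t)$ with $\mathsf n\in\partial d(u(t))$ $\lambda(t)$-a.e.

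Since $\lambda(t)\in H^{-1}$, the formula $\langle\mu(t),w\rangle=\int\mathsf n\cdot w\,d\lambda(t)$ extends to all $w\in V$. If $w\in\mathcal T(u(t))$, then $\mathsf n\cdot w\le d^0(u;w)=0$ $\lambda(t)$-a.e. So $\langle\mu(t),w\rangle\le0$. Testing (34) with $w=v-u(t)$ and using (35) completes both proofs. □

## 7. Semipermeability Model and Sharpness

**Example 1 (coupled fields with alternative regimes).** Consider a vector version, with Dirichlet conditions, of the interior semipermeability model in [1]:

$$-\Delta u+\sum_iM_i(x)\partial_iu+M_0(x)u+\partial j(u)+\partial\varphi(u)\ni f .$$

The matrices $M_i$ are bounded and measurable. At each point, the state must lie in at least one of the compact convex sets $S_1,\dots,S_k$, each containing the origin in its interior. Then $S=\bigcup_iS_i$ satisfies $H(S)$, and it generally has re-entrant corners. Theorems 1 and 2 apply whatever the size of the coupling and of the nonmonotone part of $\partial j$.

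**Example 2 (the ball is needed).** The set

$$S=\{(y',y_3)\in\mathbb R^2\times\mathbb R\mid|y'|\le1,\ -1\le y_3\le1+|y'|^{1/2}\}$$

is compact and star-shaped with respect to its interior point $0$. Take the strongly monotone operator $Au=-\Delta u+\mathbf e_3\times u$, together with $j=\varphi=0$ and $f=\ell\,\mathbf e_3$. Suppose that $u$ solves Problem 1.

By rotational symmetry, $\pm\mathbf e_3\times u\in\mathcal T(u)$. Testing with these maps gives $\int|\mathbf e_3\times u|^2=0$, so $u=s\,\mathbf e_3$ with $|s|\le1$. All limiting normals at the cusp $(0,0,1)$ are horizontal. Hence $\mathbf e_3\in T_S(s\,\mathbf e_3)$ for every $s\in[-1,1]$, and therefore $-\Delta s\ge\ell$. For large $\ell$ this contradicts $|s|\le1$. So Problem 1 has no solution.

**Example 3 (the exponent in Theorem 4).** Let $m=n+1$, $\ell>0$ and $\kappa=(1+\ell^2)^{-1/2}$. The potentials

$$W_\varepsilon(y',y_m)=\varepsilon^{-1}\Big(y_m-\ell\sqrt{|y'|^2+\varepsilon^2}\Big)_+^2$$

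satisfy $H(W)$ with $X=\mathbf e_m$. Define $\alpha_*>0$ by $\alpha_*(\alpha_*+n-2)=(n-1)\kappa^2$, and put $u_*=|x|^{\alpha_*}(x/|x|,\ell)$. Then

$$\Delta u_*=(n-1)\kappa^2\ell\,|x|^{\alpha_*-2}\,(-\ell x/|x|,\,1).$$

Let $u_\varepsilon$ minimize $\int_{B_5}(|\nabla u|^2+2W_\varepsilon(u))$ among the maps $(h_1(|x|)x/|x|,\,h_2(|x|))$ with the boundary values of $u_*$. We may take $h_1\ge0$. By symmetric criticality, $\Delta u_\varepsilon=\nabla W_\varepsilon(u_\varepsilon)$.

Since $W_\varepsilon(u_*)=0$, any weak limit $v$ of $u_\varepsilon$ satisfies $\|\nabla v\|_{L^2}\le\|\nabla u_*\|_{L^2}$ and $h_2\le\ell h_1$. The formula for $\Delta u_*$ gives $\int\nabla u_*:\nabla(v-u_*)\ge0$, so $v=u_*$. Thus Theorem 4 fails for every exponent greater than $\alpha_*$. For $n\ge3$ we have $\alpha_*\le\frac{n-1}{n-2}\kappa^2$, so the order $\kappa^2$ is optimal.

## 8. Conclusions

For operators with Laplacian principal part, the theory of star-shaped constraints extends to compact pointwise constraints in every dimension $n\ge2$. The ball is needed only in the target space, no smallness condition is required, and the penalty method produces locally Hölder continuous solutions of both the stationary and the evolution problem. The compactness comes from domain variations, through Theorem 3, which makes no reference to a constraint.

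The argument uses the stress-energy tensor of the Dirichlet integral. It does not cover measurable principal coefficients, the Lamé system, regularity up to the boundary, or the second order evolution problems proposed in [1].
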